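\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,times}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\done}{\hspace*{\fill}\mbox{$\diamond$}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\mA}{\mat A}\newcommand{\mB}{\mat B}\newcommand{\mD}{\mat D}
\newcommand{\mE}{\mat E}\newcommand{\mG}{\mat G}\newcommand{\mH}{\mat H}
\newcommand{\mI}{\mat I}\newcommand{\mM}{\mat M}\newcommand{\mS}{\mat S}
\newcommand{\mU}{\mat U}\newcommand{\mV}{\mat V}\newcommand{\mW}{\mat W}
\newcommand{\mX}{\mat X}\newcommand{\mY}{\mat Y}\newcommand{\mZ}{\mat Z}
\newcommand{\cS}{\mathcal S}\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}\newcommand{\cT}{\mathcal T}
\newcommand{\Exp}{\mathbb E}\newcommand{\R}{\mathbb R}
\newcommand{\fn}[1]{\|#1\|_F}
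\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Sparse PCA When Larger Values Are More Likely:\\
Near-Optimal Recovery without the Sampling Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a bounded $m\times n$ matrix of rank $k$ whose noisy entries are revealed with unknown probabilities. We assume only that, within each row, larger entries are at least as likely to be revealed as smaller ones. Each row may follow its own rule, and the probabilities may jump, vanish, or differ by arbitrary factors. We give a polynomial-time algorithm whose squared Frobenius error is $O(b(\mu))+\tilde O(k(m+n)/\mu)$ for every $\mu\in(0,1]$, where $b(\mu)$ is the energy in the entries of probability below $\mu$. For \emph{every} monotone sampling rule, this is minimax optimal up to logarithms, even among estimators that are told the rule. No incoherence or condition number is involved. It follows that principal components, sparse or otherwise, can be recovered from such data, as Kundu, Drineas and Magdon-Ismail anticipated. For noiseless entries we also show that one convex program does as well as the best sketch supported on the observed set.
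\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes a data matrix by a few directions of large variance. Sparse PCA asks in addition that each direction involve few variables, so that it can be interpreted. For $\mA\in\R^{m\times n}$, the top $d$ components of sparsity $r$ are
\begin{equation}\label{eq:spca}
\mS=\mathop{\arg\max}_{\mV\in\R^{n\times d},\ \mV^T\mV=\mI,\ \|\mV^{(i)}\|_0\le r}\trace(\mV^T\mA^T\mA\mV).
\end{equation}
\citet{KDM15a} showed that a few entries of $\mA$ suffice to solve (\ref{eq:spca}) approximately. Following \citet{AM07} and \citet{KDM15b}, they sample entries with a bias toward large values, divide each one by its sampling probability, and run sparse PCA on the resulting sketch. They also observe that in applications the analyst rarely does the sampling. Users decide what to rate, and they tend to rate what they feel strongly about. Since this bias points in the right direction, they expect the outcome to be reasonable.

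Their sketch, however, cannot be formed without the probabilities, and the division cannot be skipped. Let $\mA$ be $n\times n$ and block diagonal, with a block of ones of side $n/10$ and a block of halves of side $9n/10$. Suppose that ones are seen ten times as often as halves. Then the mean of the zero-filled matrix has its top component on the small block, and this component captures less than $5\%$ of the optimal variance. Fitting a simple matrix to the observed entries can fail as well. If $\mA$ has the block form $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ and zeros are never seen, then the all-ones matrix fits perfectly and has smaller rank and nuclear norm.

We ask whether it is enough to know the \emph{direction} of the bias. We show that it is, and that an efficient algorithm loses only logarithmic factors by not knowing more.

Formally, let $\mA\in[-1,1]^{m\times n}$ have rank at most $k\le\min\{m,n\}$. The data $\mX_{ij}\in[-1,1]$ are independent, with $\Exp\mX_{ij}=\mA_{ij}$. Entry $(i,j)$ is placed in a set $\Omega$ with probability $p_{ij}$, independently of the other entries and of $\mX$. We see $\Omega$ and the data on $\Omega$. Call the sampling \emph{monotone} if, in every row $i$,
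\begin{equation}\label{eq:mono}
|\mA_{ij}|>|\mA_{ij'}|\quad\Longrightarrow\quad p_{ij}\ge p_{ij'}.
\end{equation}
This covers uniform, $\ell_1$, $\ell_2$ and hybrid sampling, and greedy thresholding. More generally it covers $p_{ij}=\varphi_i(|\mA_{ij}|)$ with a different non-decreasing rule $\varphi_i$ for each user. Write
$$
N=m+n,\qquad \ell=\lceil\log_2(2N)\rceil,\qquad b(\mu)=\sum_{p_{ij}<\mu}\mA_{ij}^2 .
$$

\begin{theorem}[Recovery from Monotone Sampling]\label{thm:main}
Given the observed entries, $k$, and $\delta\in(0,1/2]$, Algorithm~\ref{alg:main} runs in polynomial time and returns a matrix $\tilde\mA$ of rank at most $k$. If the sampling is monotone, then with probability at least $1-\delta$,
$$
\fn{\mA-\tilde\mA}^2\le C\min_{0<\mu\le1}\left\{b(\mu)+\frac{kN}{\mu}\,\ell^6\log\frac{\ell}{\delta}\right\},
$$
where $C$ is an absolute constant.
\end{theorem}

In words, one gives up the entries that are seen too rarely, and recovers the rest as if they had been sampled uniformly at rate $\mu$. The algorithm achieves the best tradeoff without being given $\mu$. For a square matrix, the mean squared error is $O(\epsilon)$ as soon as every entry with $\mA_{ij}^2>\epsilon$ has probability at least $k/(\epsilon n)$ times a polylogarithmic factor. It does not matter how much more often some entries are seen than others.

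The consequence for sparse PCA follows from the surrogate argument of \citet{KDM15a}. The objective in (\ref{eq:spca}) is $\fn{\mA\mV}^2$, and $\fn{\mA\mV}$ changes by at most $\fn{\mA-\tilde\mA}$ when $\mA$ is replaced by $\tilde\mA$. So the solution $\tilde\mS$ for $\tilde\mA$ has $\fn{\mA\tilde\mS}\ge\fn{\mA\mS}-2\fn{\mA-\tilde\mA}$. Hence, for all $d$ and $r$ at once,
\begin{equation}\label{eq:transfer}
\trace(\tilde\mS^T\mA^T\mA\tilde\mS)\ge\trace(\mS^T\mA^T\mA\mS)-4\fn{\mA\mS}\fn{\mA-\tilde\mA}.
\end{equation}
As in that paper, solving (\ref{eq:spca}) for a known matrix is a separate matter.

Our second result is that knowing the sampling rule would not help in estimating $\mA$. This holds for each rule separately.

\begin{theorem}[Optimality for Every Rule]\label{thm:opt}
Let $p_{ij}=\varphi(|\mA_{ij}|)$, where $\varphi:[0,1]\to[0,1]$ is non-decreasing. Put
$$
a_\varphi=\sup\left\{a\in[0,1]:\ a^2\varphi(a)\le k/\min\{m,n\}\right\}.
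$$
Algorithm~\ref{alg:main} with $\delta=1/(2mn)$ has $\Exp\fn{\mA-\tilde\mA}^2\le C\ell^7a_\varphi^2\,mn$ for all $\mA$ and $\mX$ as above. Every estimator, even one that knows $\varphi$ and has unlimited time, has $\Exp\fn{\mA-\tilde\mA}^2\ge a_\varphi^2\,mn/200$ for some such $\mA$ and $\mX$.
\end{theorem}

When the entries are seen without noise, a much shorter argument gives a guarantee for arbitrary matrices and arbitrary observed sets. It uses the spectral $2k$-support norm $\|\cdot\|_{[2k]}$, which is defined in Section~\ref{sec:exact}.

\begin{theorem}[Exact Entries]\label{thm:exact}
Let $\mA\in\R^{m\times n}$ and $\Omega$ be arbitrary. Let $\tilde\mA$ minimize $\|\cdot\|_{[2k]}$ among the matrices that agree with $\mA$ on $\Omega$. Then, for every matrix $\mY$ supported on $\Omega$,
$$
\fn{\mA-\tilde\mA}\le4\sqrt k\,\|\mA-\mY\|_2+\sqrt{2/k}\,\|\mA-\mA_k\|_* .
$$
\end{theorem}

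\paragraph{Discussion.}
The closest earlier work is by \citet{BC22}, whose noise model we use. They let $p_{ij}$ be one unknown function of $\mA_{ij}$, not necessarily monotone. With noise, they prove consistency when the rank is bounded and the function is fixed, Lipschitz and non-vanishing, so that a constant fraction of the entries is seen. Other work first estimates the probabilities, assuming that they have low-rank or latent-factor structure of their own \citep{MC19,MWC21,JMPS23}; see \citet{CNXZ26} for recent work on informative missingness. Unweighted convex estimators tolerate unknown probabilities \citep{K14,CZ16}, but their Frobenius bounds deteriorate with the ratio of the average probability to the smallest one. That ratio can be removed by reweighting the observed pattern \citep{CG18,WWMC21,KLLST24}. Reweighting needs no monotonicity, but it needs a positive lower bound on every $p_{ij}$, and to our knowledge none of its guarantees is linear in the rank. \citet{HKKMS23} allow any distribution and abstain on part of the matrix; their efficient algorithm uses $O(k^3N/\epsilon^4)$ samples. The monotonicity in \citet{XYC24} is in the row and column indices and is unrelated to (\ref{eq:mono}). We know of no earlier efficient estimator that attains the minimax rate under (\ref{eq:mono}), even when all the probabilities are positive.

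Our algorithm groups entries by their predicted magnitude. Grouping by a predicted value is a classical way to adjust surveys for non-response \citep{L86}. Handling an unknown monotone function by calibrating against the current iterate is the idea of the Isotron \citep{KS09}, which \citet{GBW15} applied to monotone distortions of the \emph{values} in a matrix. The new ingredients are an inequality that makes such a grouping useful however wrong the prediction is (Lemma~\ref{lem:cell}), and a way to give all groups equal weight without estimating any probability (Lemma~\ref{lem:pass}).

In our model the probabilities depend on $\mA$ and not on the noise. Some such restriction is needed. If $\mX_{ij}\in\{0,1\}$ and only ones are reported, then mean $1$ with reporting rate $p$ looks exactly like mean $1/2$ with rate $2p$.

\paragraph{Notation.}
Matrices are bold. We write $\fn{\cdot}$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, $\ip\cdot\cdot$ for the trace inner product, and $\mA_k$ for a best rank-$k$ approximation. Column $i$ of $\mV$ is $\mV^{(i)}$. An entry is a pair $e=(i,j)$, and $\mE_e$ is the matrix with a single one at $e$. For a set $c$ of entries, $\mB_c$ equals $\mB$ on $c$ and zero elsewhere. The map $\clip$ moves each entry to the nearest point of $[-1,1]$. Logarithms are natural unless a base is shown. As usual, we count solving a convex program of polynomial size as a polynomial-time operation, and we write the proofs for exact solutions.

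\section{Sparse PCA from a Sketch with Unknown Weights}

In this section we prove Theorem~\ref{thm:main}. Suppose that $\mB$ is our current guess and $\mD=\mA-\mB$ is its error. With known probabilities we could form an unbiased sketch of $\mA$ and move $\mB$ toward it. Without them, we cut each row into cells of $L$ entries on which $|\mB|$ is nearly constant, and let one observation stand for its whole cell. The resulting sketch is biased, possibly very badly. The next lemma shows that it still points from $\mB$ toward $\mA$. This is the only use of monotonicity.

\begin{lemma}[One cell]\label{lem:cell}
Let $c$ be a set of $L$ entries on which the numbers $\mB_e^2$ lie in an interval of length $h$. Let $w$ be a probability vector on $c$ such that $|\mA_e|>|\mA_f|$ implies $w_e\ge w_f$. Then
$$
2\Big\langle\sum_{e\in c}w_e\mA_e\mE_e-\frac1L\mB_c,\ \mD\Big\rangle\ \ge\ \sum_{e\in c}w_e\mD_e^2+\frac1L\fn{\mD_c}^2-h .
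$$
\end{lemma}

The first term on the right is the error under the sampling distribution, which least squares would also control. The second is the error on the \emph{whole} cell, including the entries that are never seen.

To follow these directions we use an online learner. For a center $\mM$ and a radius $\rho$, put $\kappa=\sqrt{2k}\,\rho$. For a symmetric $N\times N$ matrix $\mW$ with upper right $m\times n$ block $\mW_{12}$, put $\mB(\mW)=\mM+4\kappa\mW_{12}$. Define the compact convex set
$$
\cW(\mM,\rho)=\Big\{\mW:\ \trace\mW=1,\ \ \mW\succeq\frac{\mI}{2N},\ \ \mB(\mW)\in[-1,1]^{m\times n},\ \ \fn{\mB(\mW)-\mM}\le\rho\Big\}.
$$

\begin{lemma}[Online learner]\label{lem:online}
Let $\cW(\mM,\rho)$ be non-empty and let $\nu\ge16\log(2N)$. There is a polynomial-time rule that chooses $\mB_t\in[-1,1]^{m\times n}$, with $\fn{\mB_t-\mM}\le\rho$, from $\mG_1,\ldots,\mG_{t-1}$ and has the following property. Suppose that $\mM$ has rank at most $k$, that $\fn{\mA-\mM}\le\rho$, and that
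$$
\|\mG_t\|_2\le2,\qquad\Big\|\sum_t\mG_t\mG_t^T\Big\|_2\le\nu,\qquad\Big\|\sum_t\mG_t^T\mG_t\Big\|_2\le\nu .
$$
Then $\sum_t\ip{\mG_t}{\mA-\mB_t}\le4\rho\sqrt{2k\nu\log(2N)}$. The two assumptions on $\mM$ also imply that $\cW(\mM,\rho)$ is non-empty.
\end{lemma}

The learner is matrix exponentiated gradient \citep{TRW05,HKS12} with a known second-order correction \citep{CMS07,SL14}. We include the proof for completeness.

\paragraph{A Proof of Lemma~\ref{lem:cell}.}
We have $2\mA_e\mD_e=\mD_e^2+(\mA_e^2-\mB_e^2)$ and $-2\mB_e\mD_e=\mD_e^2-(\mA_e^2-\mB_e^2)$. So the left side equals
$$
\sum_{e\in c}\Big(w_e+\frac1L\Big)\mD_e^2+\sum_{e\in c}\Big(w_e-\frac1L\Big)\mA_e^2-\sum_{e\in c}\Big(w_e-\frac1L\Big)\mB_e^2 .
$$
The middle sum equals $\frac1{2L}\sum_{e,f\in c}(w_e-w_f)(\mA_e^2-\mA_f^2)$, in which every term is non-negative. The last sum is the difference of two averages of the $\mB_e^2$, so it is at most $h$.\done

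\paragraph{A Proof of Lemma~\ref{lem:online}.}
Let $\eta=\sqrt{\log(2N)/\nu}\le1/4$, let $\mH_t=\left(\begin{smallmatrix}0&\mG_t\\\mG_t^T&0\end{smallmatrix}\right)$, and write $\KL(\mW\|\mW')=\ip{\mW}{\log\mW-\log\mW'}$. Start from any $\mW_1\in\cW(\mM,\rho)$, play $\mB_t=\mB(\mW_t)$, and set
$$
\mW_t'=z_t^{-1}\exp(\log\mW_t+\eta\mH_t-\eta^2\mH_t^2),\qquad
\mW_{t+1}=\mathop{\arg\min}_{\mW\in\cW(\mM,\rho)}\KL(\mW\|\mW_t'),
$$
where $z_t$ makes the trace one.

Let $\mA-\mM=\mU\bm\Sigma\mV^T$ be a singular value decomposition. The rank is at most $2k$, so $\trace\bm\Sigma\le\kappa$. The matrix
$$
\frac1{4\kappa}\begin{pmatrix}\mU\\\mV\end{pmatrix}\bm\Sigma\begin{pmatrix}\mU\\\mV\end{pmatrix}^T
$$
is positive semidefinite, with trace at most $1/2$. Adding a multiple of $\mI$ to make the trace one gives $\mW^*\in\cW(\mM,\rho)$ with $\mB(\mW^*)=\mA$.

Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, the Golden--Thompson inequality gives $z_t\le1+\eta\ip{\mW_t}{\mH_t}$. By the Pythagorean inequality for Bregman projections,
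$$
\KL(\mW^*\|\mW_{t+1})\le\KL(\mW^*\|\mW_t')\le\KL(\mW^*\|\mW_t)-\eta\ip{\mW^*-\mW_t}{\mH_t}+\eta^2\ip{\mW^*}{\mH_t^2}.
$$
Sum over $t$, using $0\le\KL(\mW^*\|\mW_t)\le\log(2N)$ and $\|\sum_t\mH_t^2\|_2\le\nu$. This gives $\sum_t\ip{\mW^*-\mW_t}{\mH_t}\le2\sqrt{\nu\log(2N)}$. Finally, $\ip{\mG_t}{\mA-\mB_t}=2\kappa\ip{\mW^*-\mW_t}{\mH_t}$.\done

\subsection{One Pass over the Data}

Some cells are hit far more often than others, and their noise could drown everything else. The cells also change whenever $\mB$ does, which makes their rates hard to estimate. We avoid both problems as follows. The first time a cell is hit, we record the current guess on it and \emph{retire} its entries. Each entry then takes part in at most one update, whatever its probability.

\paragraph{Arrival times.}
Give each observed entry an independent arrival time, uniform on $[0,1]$. Unobserved entries never arrive. Thus $e$ arrives by time $t$ with probability $tp_e$. Condition on the history up to a time $t<1$. The entries that have not yet arrived are still independent, their data still have means $\mA_e$, and $e$ arrives in $(t,t+\Delta]\subseteq[0,1]$ with probability exactly $\Delta\lambda_e(t)$, where
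$$
\lambda_e(t)=\frac{p_e}{1-tp_e}\ge p_e .
$$
The rate $\lambda_e(t)$ increases with $p_e$, so the rates also satisfy (\ref{eq:mono}). We use the standard compensation formula. If $F_e(t,\cdot)$ is a bounded function determined by the history before time $t$, then for a time interval $I$,
\begin{equation}\label{eq:comp}
\Exp\sum_{e\text{ arrives at some }t\in I}F_e(t,\mX_e)=\Exp\int_I\ \sum_{e\text{ not yet arrived}}\lambda_e(t)\,\Exp_{\mX_e}F_e(t,\mX_e)\,dt .
\end{equation}

\paragraph{Cells.}
Let $\cS$ be a set of active entries, $\mB$ the current guess, and $L,q$ positive integers. Split $[0,1]$ into $q$ intervals of length $1/q$. In each row, group the entries of $\cS$ by the interval that contains $\mB_e^2$. Cut each group, in column order, into \emph{cells} of exactly $L$ entries. Fewer than $L$ entries of each group are left over, and we call them \emph{loose}. The cells are recomputed whenever $\cS$ or $\mB$ changes.

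Algorithm~\ref{alg:pass} writes estimates into a matrix $\mZ$ and returns the entries that it postpones. These are the loose entries and the entries of columns that were hit too often.

\begin{algorithm}[t]
\caption{One Pass}\label{alg:pass}
\textbf{Input:} $\mM,\rho,L$; a set $\cS$ and a number $v\ge\max\{|\cS|,4mL\}$; a time window $(t_0,t_0+2\Delta]$.
\begin{algorithmic}[1]
\STATE Set $q=\lfloor v/(4mL)\rfloor$ and $\cS'=\emptyset$. Delete from $\cS$ the entries that arrived by time $t_0$.
\STATE Start the learner of Lemma~\ref{lem:online} with $\nu=12N/L$. Let $\mB$ always denote its current guess.
\STATE Draw $\tau$ uniformly from $[t_0,t_0+\Delta]$.
\FOR{each arrival $e=(i,j)$ in $(t_0,\tau]$, in order, that belongs to the current $\cS$}
\IF{$e$ is loose}
\STATE Delete $e$ from $\cS$.
\ELSE
\STATE Let $c$ be the cell of $e$. Write $\mB$ into $\mZ$ on $c$, and delete $c$ from $\cS$.
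\STATE Give $\mG=\mX_e\mE_e-\mB_c/L$ to the learner. Call this a \emph{step triggered by column $j$}.
\STATE If column $j$ has now triggered $\lceil4m/L\rceil$ steps, move its entries in $\cS$ to $\cS'$.
\ENDIF
\ENDFOR
\STATE Freeze $\mB$ and the cells as they are at time $\tau$.
\STATE On each cell, write $\mB$ into $\mZ$ if one of its entries arrives in $(\tau,\tau+\Delta]$, and write $0$ otherwise.
\RETURN $\cS'$ together with the loose entries.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One pass]\label{lem:pass}
Algorithm~\ref{alg:pass} returns at most $v/2$ entries. Suppose that the sampling is monotone, that $\mM$ has rank at most $k$, and that
$$
\fn{\mA-\mM}\le\rho,\qquad\rho\ge1,\qquad L\le\frac{\min\{m,n\}}{2\ell},\qquad K:=L\mu\Delta\ge4\ell,\qquad t_0+2\Delta<1 .
$$
Let $\cR=\{e:p_e<\mu\}$ be the set of rare entries, and let $\cT$ be the set of entries written in the pass. Put $\Gamma=40\rho\sqrt{kNL\ell}+8mL$. Then, given the history up to $t_0$,
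$$
\Exp\fn{(\mA-\mZ)_\cT}^2\le\Exp\fn{\mA_{\cT\cap\cR}}^2+3\Gamma+\frac4K\big(b(\mu)+4\rho^2\big).
$$
\end{lemma}

\paragraph{A Proof of Lemma~\ref{lem:pass}.}
Each step deletes $L$ entries, so there are at most $v/L$ steps. Hence at most $v/(4m)$ columns are moved to $\cS'$, and $|\cS'|\le v/4$. There are at most $mqL\le v/4$ loose entries. This proves the first claim. Note also that $q\ge v/(8mL)$, that is,
\begin{equation}\label{eq:vq}
v/q\le8mL .
\end{equation}

For the error bound, imagine that the loop runs until $t_0+\Delta$ regardless of $\tau$. This extended run is independent of $\tau$, and it agrees with the actual run up to time $\tau$.

\emph{The regret.} A step in row $i$ has $\mG=\mat e_i\mat y^T$, where $\mat e_i$ is a standard basis vector and $\|\mat y\|_2\le\|\mat y\|_1\le2$. A row has at most $n/L$ steps, so $\|\sum\mG\mG^T\|_2\le4n/L$. By Cauchy--Schwarz, $\mG^T\mG=\mat y\mat y^T\preceq2\diag(|\mat y|)$. Column $j$ triggers at most $\lceil4m/L\rceil$ steps, and each of its entries lies in at most one deleted cell. So the sum of $|\mat y_j|$ over all steps is at most $\lceil4m/L\rceil+m/L\le6m/L$, and $\|\sum\mG^T\mG\|_2\le12m/L$. Since $\nu=12N/L\ge16\log(2N)$, Lemma~\ref{lem:online} gives
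\begin{equation}\label{eq:regret}
\sum_{\text{steps}}\ip\mG\mD\le20\rho\sqrt{kN\ell/L},
\end{equation}
where $\mD=\mA-\mB$ is evaluated just before the step.

\emph{The error before $\tau$.} Using the cells, rates and guess at time $t$, put $\lambda(c)=\sum_{e\in c}\lambda_e(t)$ and
$$
Q(t)=\sum_{\text{cells }c}\Big(\lambda(c)\fn{\mD_c}^2+L\sum_{e\in c}\lambda_e(t)\mD_e^2\Big).
$$
A cell lies in one row, and none of its entries has arrived. So Lemma~\ref{lem:cell} applies to each cell with $\lambda(c)>0$, taking $w_e=\lambda_e(t)/\lambda(c)$ and $h=1/q$. Multiply by $\lambda(c)$, sum over the cells and use (\ref{eq:comp}). The result is
$$
2\,\Exp\sum_{\text{steps}}\ip\mG\mD\ \ge\ \frac1L\,\Exp\int_{t_0}^{t_0+\Delta}Q(t)\,dt-\frac1q\,\Exp[\text{number of steps}].
$$
With (\ref{eq:vq}) and (\ref{eq:regret}), this gives
\begin{equation}\label{eq:Q}
\Delta\,\Exp Q(\tau)=\Exp\int_{t_0}^{t_0+\Delta}Q(t)\,dt\le\Gamma .
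\end{equation}
A step on the cell $c$ writes an error of $\fn{\mD_c}^2$, and it occurs at rate $\lambda(c)$. By (\ref{eq:comp}) and (\ref{eq:Q}), the expected error written before $\tau$ is at most $\Gamma$.

\emph{The error after $\tau$.} Condition on $\tau$ and on the history up to $\tau$. Fix a cell $c$ and put $x=\Delta\lambda(c)$. The cell is hit with probability at most $x$, and it is missed with probability at most $\exp(-x)$. Let $c^-=c\cap\cR$ and $c^+=c\setminus\cR$. The expected error written on $c$ is at most
\begin{equation}\label{eq:after}
x\fn{\mD_c}^2+\exp(-x)\fn{\mA_c}^2\le\fn{\mA_{c^-}}^2+\Big(x\fn{\mD_c}^2+2\fn{\mD_{c^+}}^2\Big)+2\exp(-x)\fn{\mB_{c^+}}^2 .
\end{equation}
Summed over the cells, the first term on the right is at most $\fn{\mA_{\cT\cap\cR}}^2$. On $c^+$ we have $\Delta L\lambda_e(\tau)\ge K\ge2$, so the terms in parentheses sum to at most $\Delta Q(\tau)$.

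For the last term, let $s=|c^+|$, so that $x\ge sK/L$. If $s>L/2$, the term is at most $2L\exp(-K/2)$. If $s\le L/2$, then $|c^-|\ge L/2$, and every $e\in c$ has $\mB_e^2\le\frac2L\fn{\mB_{c^-}}^2+\frac1q$. Also $2s\exp(-sK/L)\le L/K$. In this case the term is at most
$$
\frac2K\fn{\mB_{c^-}}^2+\frac L{Kq}\le\frac4K\Big(\fn{\mA_{c^-}}^2+\fn{\mD_c}^2\Big)+\frac Lq .
$$
Now $\fn\mD\le2\rho$, and $2mn\exp(-K/2)\le1$ because $K\ge4\ell$. So the last terms in (\ref{eq:after}) sum to at most
$$
\frac4K\big(b(\mu)+4\rho^2\big)+\frac vq+1\le\frac4K\big(b(\mu)+4\rho^2\big)+\Gamma .
$$
Take expectations, use (\ref{eq:Q}), and add the error written before $\tau$.\done

\subsection{Halving the Error}

Repeated passes deal with all but $O(mL)$ entries. We call such a sequence of passes a \emph{sweep}. The main term in $\Gamma$ is proportional to $\rho\sqrt L$. So a sweep with $L$ slightly below $\rho^2/(kN)$ reduces the error by a constant factor, and we can start again from a smaller ball. This repeated restarting is what produces the rate $1/\mu$. Algorithm~\ref{alg:main} uses the parameters
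$$
\gamma=10^{-5},\qquad R=\lceil8\log(2\ell/\delta)\rceil,\qquad\Delta=\frac{\gamma}{2R\ell^2}.
$$
It raises the success probability by the median device of \citet{NY83}.

\begin{algorithm}[t]
\caption{Recovery from Monotone Sampling}\label{alg:main}
\textbf{Input:} the observed entries; $k$; $\delta$.
\begin{algorithmic}[1]
\STATE Draw the arrival times. Cut $(0,\gamma]$ into $R\ell^2$ consecutive windows of length $2\Delta$.
\STATE Set $\mM=\bm0$ and $\rho=\sqrt{mn}$.
\WHILE{$L:=\lfloor\gamma^2\rho^2/(kN\ell^3)\rfloor\ge1$ and $\cW(\mM,\rho)\ne\emptyset$}
\FOR{each of $R$ sweeps}
\STATE Start a new matrix $\mZ=\clip(\mM)$. Let $\cS$ be the set of all entries, and let $v=mn$.
\WHILE{$v\ge4mL$}
\STATE Run Algorithm~\ref{alg:pass} in the next unused window. Replace $\cS$ by its output and $v$ by $v/2$.
\ENDWHILE
\ENDFOR
\STATE Among the $R$ matrices $\mZ$, find one within Frobenius distance $\rho/6$ of more than half of them (itself included). Let $\mM'$ be its best rank-$k$ approximation.
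\STATE If there is no such matrix, or if $\fn{\mM'-\mM}>2\rho$, leave the loop.
\STATE Set $\mM=\mM'$ and $\rho=\rho/2$.
\ENDWHILE
\RETURN $\tilde\mA=\mM$.
\end{algorithmic}
\end{algorithm}

An entry that has arrived cannot be used again, so in later sweeps it keeps its value in $\clip(\mM)$. The next lemma shows that this costs little, even though $\mM$ depends on those entries. Let $\Omega_0$ be the set of entries that arrive by time $\gamma$, and put $y=5kN\ell+\log(2/\delta)$.

\begin{lemma}[Used entries]\label{lem:used}
With probability at least $1-\delta/2$, every $\mM$ of rank at most $k$ with $\fn\mM\le\sqrt{mn}$ satisfies
$$
\fn{(\mA-\clip(\mM))_{\Omega_0}}^2\le8\gamma\fn{\mA-\mM}^2+9y .
$$
\end{lemma}

\paragraph{A Proof of Lemma~\ref{lem:used}.}
Write $\mM=\mU\mV^T$, where $\mV$ has $k$ orthonormal columns. The entries of $\mU$ are at most $N$ in magnitude, and those of $\mV$ are at most $1$. Round both factors toward zero to multiples of $N^{-4}$. The resulting product $\mM_0$ has $\fn{\mM-\mM_0}\le2kN^{-3}\sqrt{mn}\le1$. It takes at most $(3N^5)^{kN}\le\exp(5kN\ell)$ values.

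Fix $\mM_0$ and let $\mD=\mA-\clip(\mM_0)$, whose entries lie in $[-2,2]$. Entries belong to $\Omega_0$ independently, each with probability at most $\gamma$. Since $\exp(x)\le1+2x$ on $[0,1]$, we get $\Exp\exp(\fn{\mD_{\Omega_0}}^2/4)\le\exp(\gamma\fn\mD^2/2)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ we have $\fn{\mD_{\Omega_0}}^2\le2\gamma\fn\mD^2+4y$ for all $\mM_0$. Clipping does not increase distances, and it fixes $\mA$. Therefore
$$
\fn{(\mA-\clip(\mM))_{\Omega_0}}^2\le2\fn{\mD_{\Omega_0}}^2+2\le8\gamma\big(\fn{\mA-\mM}^2+1\big)+8y+2 ,
$$
and $8\gamma+2\le y$.\done

\paragraph{Proof of Theorem~\ref{thm:main}.}
Call one iteration of the outer loop a \emph{stage}. A stage needs $\rho\ge1$, so there are at most $\ell$ stages. A sweep has at most $\ell$ passes. Hence there are enough windows. A pass has at most $mn$ steps, so the running time is polynomial. Each $\mZ$ has entries in $[-1,1]$, so $\mM$ always has rank at most $k$ and $\fn\mM\le\sqrt{mn}$.

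Let $\mu$ attain the minimum in the theorem, and put
$$
\rho_0^2=4\gamma^{-4}\big(b(\mu)+kN\ell^6R/\mu\big).
$$
Suppose that the outer loop is reached with $\rho\ge\rho_0$ and $\fn{\mA-\mM}\le\rho$. Then $\cW(\mM,\rho)$ is non-empty and $1\le L\le\min\{m,n\}/(2\ell)$, so a stage is run. Moreover,
$$
b(\mu)\le\gamma\rho^2,\qquad
K=L\mu\Delta\ge\frac{\gamma^3\rho^2\mu}{4kN\ell^5R}\ge\frac\ell\gamma,\qquad
\ell\,\Gamma\le40\gamma\rho^2+8\gamma^2\rho^2\le41\gamma\rho^2 .
$$
So Lemma~\ref{lem:pass} applies to each pass. The passes of a sweep write disjoint sets of entries. Given the history before the sweep, the expected squared error on these entries is therefore at most
$$
b(\mu)+3\ell\,\Gamma+\frac{4\ell}K\big(b(\mu)+4\rho^2\big)\le(1+123+20)\gamma\rho^2=144\gamma\rho^2 .
$$
Call the sweep \emph{good} if this error is at most $576\gamma\rho^2$. Each sweep is good with conditional probability at least $3/4$. So the number of good sweeps dominates a binomial variable, and it exceeds $R/2$ except with probability $\exp(-R/8)\le\delta/(2\ell)$. With probability at least $1-\delta$, this happens in every such stage and the conclusion of Lemma~\ref{lem:used} also holds. Assume both from now on.

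An entry that a sweep does not write lies either in $\Omega_0$ or in the final set $\cS$, which has fewer than $4mL$ entries. These entries contribute at most $8\gamma\rho^2+9y+16mL\le10\gamma\rho^2$. A good sweep thus has
$$
\fn{\mA-\mZ}^2\le586\gamma\rho^2\le(\rho/12)^2 .
$$
The matrices from good sweeps are within $\rho/6$ of each other, so the algorithm finds a matrix $\mZ$. The one it finds is within $\rho/6$ of a good one, and hence within $\rho/4$ of $\mA$. Since $\mA$ has rank at most $k$, we get $\fn{\mA-\mM'}\le2\fn{\mA-\mZ}\le\rho/2$. In particular $\fn{\mM'-\mM}\le2\rho$. So the update is accepted, and $\fn{\mA-\mM}\le\rho$ remains true after $\rho$ is halved.

This invariant holds at the start. The algorithm therefore reaches a pair $(\mM,\rho)$ with $\fn{\mA-\mM}\le\rho<\rho_0$. Later stages carry no guarantee, but together they move $\mM$ by at most $2\rho+\rho+\cdots\le4\rho$. Hence $\fn{\mA-\tilde\mA}\le5\rho_0$.\done

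\section{Performance}

We compare Algorithm~\ref{alg:main} with the best estimator that knows the sampling rule, and then turn to exact entries. The comparison is theoretical. We have not optimized the constants or the logarithms, and we report no experiments.

\subsection{Specific Sampling Rules}

Table~\ref{tab:rates} evaluates Theorem~\ref{thm:opt} for the rules commonly used in element-wise sampling. The same algorithm attains every line, up to logarithms.

\begin{table}[h]
\begin{center}
\begin{tabular}{l|l|l}
Sampling rule & $\varphi(a)$ & Mean squared error $a_\varphi^2$\\\hline
uniform & $s/n$ & $k/s$\\
$\ell_1$ & $as/n$ & $(k/s)^{2/3}$\\
$\ell_2$ & $a^2s/n$ & $(k/s)^{1/2}$\\
hybrid $(\ell_1,\ell_2)$ & $(a+a^2)s/(2n)$ & $\Theta((k/s)^{2/3})$\\
thresholding at $\theta$ & $\bm1[a\ge\theta]\,s/n$ & $\max\{\theta^2,k/s\}$\\
any monotone rule with a floor & at least $s/n$ & at most $k/s$
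\end{tabular}
\caption{Minimax rates, up to logarithms, for $m=n$ and $k\le s\le n$.}\label{tab:rates}
\end{center}
\end{table}

\paragraph{Proof of Theorem~\ref{thm:opt}.}
Since $\varphi\le1$, we have $a_\varphi^2\ge k/\min\{m,n\}$.

For the upper bound, suppose first that $a_\varphi\ge1/2$. Then $\mu=1$ suffices in Theorem~\ref{thm:main}, because $b(1)\le mn$ and $kN\le2mn$. Otherwise let $a=2a_\varphi$ and $\mu=\varphi(a)$, so that $\mu>k/(a^2\min\{m,n\})$. An entry with $p_{ij}<\mu$ has $|\mA_{ij}|<a$. Thus $b(\mu)\le a^2mn$ and $kN/\mu\le2a^2mn$. The squared error never exceeds $4mn$, so the failure event adds at most $2\le2a_\varphi^2mn$ to its expectation.

For the lower bound we may transpose, and so assume $n\le m$. Let $a=a_\varphi/4$. The function $x\mapsto x^2\varphi(x)$ is non-decreasing and $2a<a_\varphi$. Hence $a^2\varphi(a)\le\frac14(2a)^2\varphi(2a)\le k/(4n)$. Split the columns into $k$ blocks of size at most $2n/k$. In each row and block, let $\mA$ be constant, equal to $\pm a$ with an independent uniform sign. Then $\mA$ has rank at most $k$. Let $\mX_{ij}\in\{-1,1\}$ have mean $\mA_{ij}$.

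Only the data in a given row and block depend on its sign. The Kullback--Leibler divergence between their laws under the two signs is at most
$$
\frac{2n}k\,\varphi(a)\,a\log\frac{1+a}{1-a}\le\frac{2n}k\,\varphi(a)\,\frac{8a^2}3\le\frac43 .
$$
By Pinsker's inequality, any guess of the sign is wrong with probability at least $(1-\sqrt{2/3})/2>0.09$. So every entry has expected squared error at least $0.09a^2\ge a_\varphi^2/200$. Some choice of the signs does at least as badly as the average.\done

\subsection{Exact Entries}\label{sec:exact}

The spectral $2k$-support norm \citep{AFS12,MPS14} has as its unit ball the convex hull of the matrices with rank at most $2k$ and Frobenius norm at most one. It is an explicit function of the singular values. \citet{GBG15} analyze it for matrix completion under uniform sampling. From the definition,
$$
\|\mB\|_{[2k]}^2=\min\Exp\fn\mZ^2,
$$
where the minimum is over finitely supported random matrices $\mZ$ of rank at most $2k$ with $\Exp\mZ=\mB$.

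To illustrate Theorem~\ref{thm:exact}, let $\mA$ have rank $k$. Suppose that $\Omega$ contains a hybrid $(\ell_1,\ell_2)$ sample whose sketch $\mY$ satisfies $\|\mA-\mY\|_2\le\epsilon\|\mA\|_2$, as in \citet{KDM15a}. Then $\fn{\mA-\tilde\mA}\le4\sqrt k\,\epsilon\|\mA\|_2$. Up to a constant, this is the usual bound for the rank-$k$ truncation of $\mY$. But we need to know neither the probabilities nor which of the observed entries came from the sample, and the other entries may have been chosen by an adversary.

\paragraph{Proof of Theorem~\ref{thm:exact}.}
Write $\mA=\sum_i\sigma_i\mat u_i\mat v_i^T$ and $\theta=\|\mA-\mA_k\|_*$. We use Maurey's sampling argument. Draw $k$ independent indices $i>k$ with probabilities $\sigma_i/\theta$, and let $\mZ'$ be $\mA_k$ plus the average of the corresponding matrices $\theta\mat u_i\mat v_i^T$. (If $\theta=0$, let $\mZ'=\mA$.) Then $\mZ'$ has rank at most $2k$, $\Exp\mZ'=\mA$, and $\Exp\fn{\mZ'}^2\le\fn\mA^2+\theta^2/k$.

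Let $\mZ$ be independent of $\mZ'$ and attain $\|\tilde\mA\|_{[2k]}$. Since $\mA$ is feasible, $\Exp\fn\mZ^2\le\Exp\fn{\mZ'}^2$. Since $\mA-\tilde\mA$ vanishes on $\Omega$, we have $\ip\mY{\mA-\tilde\mA}=0$. Put $x=(\Exp\fn{\mZ'-\mZ}^2)^{1/2}$. Then
\begin{align*}
x^2&=\Exp\fn{\mZ'}^2+\Exp\fn\mZ^2-2\ip\mA{\tilde\mA}\le2\theta^2/k+2\ip\mA{\mA-\tilde\mA}\\
&=2\theta^2/k+2\,\Exp\ip{\mA-\mY}{\mZ'-\mZ}\le2\theta^2/k+4\sqrt k\,\|\mA-\mY\|_2\,x,
\end{align*}
because $\mZ'-\mZ$ has rank at most $4k$. Therefore $\fn{\mA-\tilde\mA}\le x\le4\sqrt k\,\|\mA-\mY\|_2+\sqrt{2/k}\,\theta$.\done

\paragraph{Conclusion.}
When larger values are more likely to be seen, a low-rank matrix can be recovered in polynomial time almost as well as if the sampling rule were known. By (\ref{eq:transfer}), the guarantee carries over to its sparse principal components. Two questions seem natural. Our algorithm solves a convex program at each step, so can the same error be reached in time nearly linear in $k|\Omega|$? And condition (\ref{eq:mono}) treats likes and dislikes of equal strength alike, so does the same rate hold when each user has an arbitrary U-shaped rule with an unknown center?

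\end{document}
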